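# Neural Contextual Bandits with ReLU Network Rewards: The Limits of UCB-based Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study NeuralUCB when the reward function is itself a ReLU network. The algorithm was introduced for arbitrary bounded rewards, and a reward of the same form as its model would seem to be a favorable case. We prove that, on the unit sphere in dimension $d\ge5$, wide NeuralUCB can be tuned to have sublinear worst-case regret on a ReLU network if and only if that network is affine on the sphere. For every other network, even a single neuron, and for every regularization parameter, there is a fixed sequence of noise-free two-armed problems on which every nondecreasing exploration schedule incurs $\Omega(T)$ regret. We also locate the smoothness at which the failure stops. For odd $d$, depth at least three, and reward $\max\{w^\top x,0\}^\alpha$, the critical exponent is exactly $(d-1)^2/(2d)$.

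## 1. Introduction

In a stochastic contextual bandit, a learner repeatedly sees $K$ feature vectors, picks one, and observes a noisy reward for it. When the mean reward is linear or generalized linear, acting on an upper confidence bound (UCB) gives $\tilde O(\sqrt T)$ regret over $T$ rounds (Filippi et al., 2010; Abbasi-Yadkori et al., 2011). Kernel methods extend this approach to rewards in a reproducing kernel Hilbert space (RKHS) (Valko et al., 2013).

Zhou et al. (2020) proposed NeuralUCB to remove such modeling assumptions. It fits a wide ReLU network and computes a bonus from the network's gradients. Their theorem requires only boundedness of the reward $h$, and gives regret
$$\tilde O\Big(\sqrt{\tilde dT\max\{\tilde d,\mathbf h^\top\mathbf H^{-1}\mathbf h\}}\Big).$$
Here $\mathbf H$ is the neural tangent kernel (NTK) matrix of the contexts, $\tilde d$ is its effective dimension, and $\mathbf h$ lists the mean rewards.

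Deb et al. (2024) showed that this bound can be $\Omega(T)$. A large bound does not imply that the algorithm fails. Indeed, for rewards in the RKHS, stronger regularization makes the regret sublinear (Whitehouse et al., 2023). However, finite ReLU networks generally lie outside that space. This leaves a basic question: *can NeuralUCB learn a reward function that is itself a ReLU network?*

Our main contributions are the following.

- We prove that one kink anywhere in the reward function forces linear worst-case regret, however NeuralUCB is tuned. In dimension $d\ge5$, the only ReLU networks it learns are the affine ones.
- We determine how smooth a kink must be. For odd $d$, the critical order is $(d-1)^2/(2d)$. This is strictly below the order $(d-1)/2$ at which the reward enters the RKHS.
- We show that the exploration rule is responsible. At depth three or more, the same network with $\epsilon$-greedy exploration has sublinear regret on every continuous reward.

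**Notation:** We write $[n]=\{1,\dots,n\}$ and $\sigma(u)=\max\{u,0\}$. The unit sphere $\mathbb S\subset\mathbb R^d$ carries the uniform probability measure, and a cap is a geodesic ball in $\mathbb S$. The $L^2$ Sobolev space of order $s$ is $W^s$, and smooth means $C^\infty$. The constants $c,C>0$ may change from line to line. They depend only on the dimension, the depth, the noise level and the reward function, including the exponents used to describe it.

## 2. Problem Setting

Fix $d\ge3$ and a known horizon $T$. The contexts $x_{t,a}\in\mathbb S$, for $t\in[T]$ and $a\in[K]$, are arbitrary but fixed before the first round. The learner plays $a_t$, and we write $x_t=x_{t,a_t}$. It observes
$$r_t=h(x_t)+\xi_t,$$
where $h:\mathbb S\to[0,1]$. Given the past and $a_t$, the noise $\xi_t$ is centered and $\nu$-sub-Gaussian. The case $\nu=0$ is noise-free. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_a h(x_{t,a})-h(x_t)\Big).$$

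A *ReLU network reward* is the restriction to $\mathbb S$ of a finite ReLU network of any depth, with or without biases. It does not change with $T$.

As in Zhou et al. (2020), the learner's network has depth $L\ge2$, width $m$, and duplicated input $\tilde x=(x,x)/\sqrt2$:
$$f(x;\theta)=\sqrt m\,W_L\sigma\big(W_{L-1}\cdots\sigma(W_1\tilde x)\big),\qquad g(x;\theta)=\nabla_\theta f(x;\theta).$$

## 3. The NeuralUCB Algorithm

**Initialization.** Each hidden weight matrix has two identical diagonal blocks with independent $N(0,4/m)$ entries, and zeros elsewhere. The output layer is $(v^\top,-v^\top)$, with independent $N(0,2/m)$ entries in $v$. Thus $f(\cdot\,;\theta_0)=0$. The design matrix starts at $Z_0=\lambda I$.

**Learning.** Round $t$ plays an action maximizing
$$U_{t,a}=f(x_{t,a};\theta_{t-1})+\gamma_{t-1}\sqrt{g(x_{t,a};\theta_{t-1})^\top Z_{t-1}^{-1}g(x_{t,a};\theta_{t-1})/m},$$
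and sets $Z_t=Z_{t-1}+g(x_t;\theta_{t-1})g(x_t;\theta_{t-1})^\top/m$. The parameter $\theta_t$ is the result of $J$ gradient steps, started from $\theta_0$, on
$$\frac12\sum_{i\le t}(f(x_i;\theta)-r_i)^2+\frac{m\lambda}2\|\theta-\theta_0\|_2^2 .$$
The step size is $\eta_0/m$, for any fixed $0<\eta_0\le(\lambda+2LT)^{-1}$.

**Tuning.** An *exploration schedule* is any nonnegative, nondecreasing sequence $(\gamma_t)$. It may depend on the past, on $h$, and on all contexts, including future ones. This covers both the theoretical schedule of Zhou et al. (2020) and the constant schedules in their experiments. We work in the regime of their theorem, where $m$ and $J$ are large given $T$, $\lambda$, $\eta_0$ and the contexts.

We say that NeuralUCB *learns* $h$ if, for each $K$ and $\nu$, there are $\lambda(T)>0$, exploration schedules, and $B(T)=o(T)$ with the following property. For all contexts and all $\nu$-sub-Gaussian noise, $R_T\le B(T)$ with probability at least $1/2$ once $m$ and $J$ are large enough.

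## 4. Regret Analysis

The analysis uses the limiting kernel of the network.

**Definition 4.1** (Jacot et al., 2018). Let
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$
Starting from $\Sigma^{(1)}(u)=\Theta^{(1)}(u)=u$, define
$$\Sigma^{(l+1)}=\kappa_1(\Sigma^{(l)}),\qquad \Theta^{(l+1)}=\Theta^{(l)}\kappa_0(\Sigma^{(l)})+\Sigma^{(l+1)}.$$
The NTK is $k(x,y)=\kappa(x^\top y)$ with $\kappa=\Theta^{(L)}$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$, and $k_x=k(x,\cdot)$.

This is the kernel written $\tilde{\mathbf H}^{(L)}$ by Zhou et al. (2020). Their matrix $\mathbf H$ is within a factor of two of its Gram matrix in the semidefinite order.

The lower bound needs only a local property of the reward.

**Definition 4.2.** The function $h$ has a *kink of order* $\alpha>0$ if, on some open cap $V$ with center $x^0$,
$$h(x)=\bar h(x)+c_0\,\sigma(w^\top x-b)^\alpha,$$
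where $\bar h$ is smooth, $c_0\ne0$, $\|w\|_2=1$, and $b=w^\top x^0\in(-1,1)$.

We can now state the main result.

**Theorem 4.3.** Suppose that $h$ has a kink of order $\alpha$, and that some integer $q$ satisfies
$$1\le q\le\frac{d-1}2,\qquad \alpha<q\,\frac{d-1}d, \tag{1}$$
with $q\le2$ if $L=2$. There are $c,T_0>0$ such that the following holds for every $T\ge T_0$ and every $\lambda>0$, where we require $\lambda\ge1$ if $\nu>0$.

There is a sequence of contexts with $K=2$, no two of them parallel, such that for all sufficiently large $m,J$ and every exploration schedule,
$$\Pr(R_T\ge cT)\ge1-3/T.$$

**Remark 4.4.** The contexts depend on $h$, $T$ and $\lambda$, but not on the schedule. Since no two are parallel, they satisfy Assumption 4.2 of Zhou et al. (2020). Their regret bound is not contradicted. It is necessarily $\Omega(T)$ on these instances, and no sharper analysis can make it sublinear.

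For the converse, call $h$ *$\alpha$-regular* if $h=\sum_{j\ge0}h_j$, where each $h_j$ is smooth, is supported on a set of measure at most $C2^{-j}$, and has derivatives of each order $0\le i\le d$ bounded by $C2^{j(i-\alpha)}$. The property persists when $\alpha$ is decreased. Appendix B shows that $\sigma(w^\top x-b)^\alpha$ is $\alpha$-regular and that every ReLU network is $1$-regular. Put
$$\alpha_d=\frac{(d-1)^2}{2d}.$$

**Theorem 4.5.** Let $\alpha_d<\alpha<(d-1)/2$. Suppose that $h\in\mathcal H$, or that $L\ge3$ and $h$ is $\alpha$-regular. Set
$$\delta=T^{-1/(2\alpha+2\alpha_d)},\qquad\lambda=T\delta^{d-1},\qquad\gamma_t=C\delta^{-\alpha_d},$$
with $C$ large enough. For every context sequence and all sufficiently large $m,J$, with probability at least $1-3/T$,
$$R_T=O\Big(T^{\frac12+\frac{\alpha_d}{\alpha+\alpha_d}}\Big)=o(T).$$

The two theorems answer the question of the introduction and meet at the critical exponent.

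**Corollary 4.6.** Let $h$ be a ReLU network reward. If $d\ge5$ and $L\ge2$, NeuralUCB learns $h$ if and only if $h$ agrees on $\mathbb S$ with an affine function. If $d=3$ and $L\ge3$, it learns every such $h$.

**Corollary 4.7.** Let $d$ be odd, $L\ge3$, and $h(x)=\sigma(w^\top x)^\alpha$ with $\|w\|_2=1$. NeuralUCB learns $h$ if $\alpha>\alpha_d$, and does not if $0<\alpha<\alpha_d$.

**Remark 4.8.** For even $d$, the same theorems give success above $\alpha_d$ and failure below $(d-1)(d-2)/(2d)$. The remaining interval has length less than $1/2$. It contains the case of ReLU networks in dimension four, which we do not settle.

**Remark 4.9.** Generalized linear models are also affected. The link $u\mapsto(2+u+\sigma(u)^2)/4$ is continuously differentiable, with slope in $[1/4,3/4]$ on $[-1,1]$. It is therefore of the kind treated by Filippi et al. (2010). Theorem 4.3 applies to it when $d\ge7$ and $L\ge3$.

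Replacing the bonus by random exploration removes the failure.

**Proposition 4.10.** Let $L\ge3$, let $h$ be continuous, fix $K$, and take $\lambda=\sqrt T$. For a suitable $\epsilon=\epsilon(T)$, the same network with $\epsilon$-greedy exploration has $\mathbb ER_T=o(T)$, uniformly over context sequences, once $m,J$ are large enough.

## 5. Proof of Main Result

The proof of Theorem 4.3 has to overcome three difficulties.

- The reward is fixed, so neither the size nor the sign of its approximation error can be chosen. We can only choose where it is observed.
- An overestimated arm is played and corrected. We need a large *negative* error at an arm with a good reward.
- A large bonus overrides any given error. The error must be so large that overriding it causes linear regret elsewhere.

The following lemmas address these points and are proved in Appendix C. Let $\mu_t$ and $s_t$ be the kernel ridge mean and standard deviation after $t$ rounds. For a multiset $X$, let $\hat h_X$ be the ridge fit to the noise-free values of $h$ on $X$. Appendix A gives the formulas.

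**Lemma 5.1.** Fix $T$, $\lambda$, the contexts, and $Y,\epsilon>0$. For all large $m,J$, the following holds with probability at least $1-\epsilon$ over $\theta_0$. For every action sequence, every reward vector of Euclidean norm at most $Y$, every $t$, and every context $x$ of the sequence,
$$|f(x;\theta_t)-\mu_t(x)|\le\epsilon,\qquad \Big|\sqrt{\lambda\, g(x;\theta_t)^\top Z_t^{-1}g(x;\theta_t)/m}-s_t(x)\Big|\le\epsilon.$$

The scores therefore behave like $\mu_t+\beta_ts_t$, where $\beta_t=\gamma_t/\sqrt\lambda$.

Shrink the cap $V$ so that it avoids $\pm w$ and is disjoint from $-V$. On $V$ the reward is continuous and nonconstant. Hence there are disjoint closed caps $V_+,V_-\subset V$, both missing the hyperplane $w^\top x=b$, with
$$\Delta:=\min_{V_+}h-\max_{V_-}h>0.$$
Fix $x^-\in V_-$ with $|w^\top x^-|\ne|b|$, and define
$$N=\Big\lfloor\frac T{q+9}\Big\rfloor,\qquad \rho=\max\Big\{\frac\lambda T,\;T^{-\frac d{d-1}}\Big\},\qquad A=\rho^{\frac\alpha{2q}-\frac12},\qquad \ell=\rho^{1/d}.$$
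Lemmas 5.2–5.4 assume $\rho\le\rho_0$ for a sufficiently small constant $\rho_0$. Then $\lambda/N\le C\rho$ and $1\le A\le\rho^{-1/2}$.

The next lemma is the main step. On $q+1$ closely spaced slices through the kink, the reward is indistinguishable from a function whose $q$-th derivative has size $A$. The ridge fit extrapolates this derivative.

**Lemma 5.2.** There are a multiset $X\subset V$ of at most $(q+5)N$ points, a point $x^+\in V_+$, and a number $\Lambda\ge A/\log^C(1/\rho)$ such that:

1. $\hat h_X(x^+)\le-4\Lambda$.
2. $X$ contains $N$ copies of $x^-$, and its other points are at distance at least $c$ from $V_-$.
3. Some $F^*\in\mathcal H$ with $\|F^*\|\le CA$ equals $h$ on $X\cup V_+\cup V_-$.

By (1), $A\sqrt\ell$ is a negative power of $\rho$. Consequently, as $\rho\to0$,
$$1+A\ell=o(\Lambda\sqrt\ell). \tag{2}$$

To *force* a point means to give both arms that context. Choose $M=\lceil\ell^{1-d}\rceil$ points of $V_-$ at distance at least $c\ell$ from each other and from $x^-$. Let $y_1,y_2,\dots$ run through them cyclically. The context sequence has four stages.

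1. Force the points of $X$.
2. Offer $\{x^+,x^-\}$ for $N$ rounds.
3. Force $x^+$ for $N$ rounds.
4. For each $i\in[N]$, offer $\{x^+,y_i\}$ in one *free round*, and force $y_i$ in the next round.

Any remaining rounds force $x^+$. The next lemma says that playing $x^-$ does not repair the error at $x^+$.

**Lemma 5.3.** With probability at least $1-1/T$, the inequality $\mu_{t-1}(x^-)-\mu_{t-1}(x^+)\ge3\Lambda$ holds in every round $t$ of stage 2 such that all earlier rounds of that stage played $x^-$.

In stage 4, the differences in uncertainty remain substantial while most prediction errors are comparatively small.

**Lemma 5.4.** Suppose that $\sum_t\xi_t^2\le8\nu^2T$. Whatever actions are taken, every free round $t$ satisfies
$$s_{t-1}(y_i)-s_{t-1}(x^+)\ge c\sqrt\ell .$$
Moreover, in at least $N/2$ free rounds, either $y_i$ is played or
$$\mu_{t-1}(x^+)-\mu_{t-1}(y_i)\le C(1+A\ell).$$

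Very strong regularization needs a separate construction.

**Lemma 5.5.** Let $\lambda>\rho_0T$, with $T$ large. There are fixed points $y^\pm\in V$ with $h(y^+)>h(y^-)$, and a sequence of at most $T$ rounds with the following properties. It forces some points of $V$ and then offers $\{y^+,y^-\}$ at least $cT$ times. With probability at least $1-1/T$, as long as $y^-$ was chosen at all earlier offers,
$$\mu_{t-1}(y^-)-\mu_{t-1}(y^+)\ge cT/\lambda,\qquad s_{t-1}(y^-)-s_{t-1}(y^+)\ge cT/\lambda.$$

*Proof of Theorem 4.3.* Use the four-stage sequence if $\rho\le\rho_0$. Otherwise $\lambda>\rho_0T$ for large $T$, and we use the sequence of Lemma 5.5, padded with forced rounds.

For $\nu>0$, sub-Gaussianity gives $\mathbb E[e^{\xi_t^2/(4\nu^2)}\mid\text{past}]\le\sqrt2$. Hence
$$\sum_t\xi_t^2\le8\nu^2T\quad\text{with probability at least }1-e^{-T}. \tag{3}$$

Move the contexts slightly within $V$ so that no two are parallel. The reward is continuous on $V$, and $\mu_t,s_t$ are continuous in the data. Fix $\epsilon>0$ and make the moves small enough. By Lemma 5.1 and (3), outside an event of probability $2/T$, every score has the form $\tilde\mu+\beta_{t-1}\tilde s$. Here $\tilde\mu$ and $\tilde s$ are within $\epsilon$ of the values of $\mu_{t-1}$ and $s_{t-1}$ for the unmoved contexts, with the same actions and noise. We may also assume that the moves change the regret by at most one. Choose $\epsilon$, depending on $T$ and $\lambda$, much smaller than all margins in Lemmas 5.3–5.5.

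If $\rho>\rho_0$, induction with Lemma 5.5 shows that $y^-$ is chosen at every offer, because it has both the larger mean and the larger standard deviation. The regret is at least $cT$.

Now let $\rho\le\rho_0$. Suppose first that $\beta_{t-1}\le\Lambda/\sqrt L$ throughout stage 2. Since $s_{t-1}\le\sqrt L$, all bonuses in this stage are at most $2\Lambda$. By Lemma 5.3 and induction, $x^-$ is always played, at total cost at least $N\Delta$.

Otherwise, monotonicity gives $\beta_{t-1}>\Lambda/\sqrt L$ throughout stage 4. In each free round, the bonus of $y_i$ then exceeds that of $x^+$ by at least $c\Lambda\sqrt\ell$. By (2), this outweighs any difference in means of size $C(1+A\ell)$. Lemma 5.4 shows that $y_i$ is played in at least $N/2$ free rounds, at total cost at least $N\Delta/2$. ∎

## 6. Related Work

**Contextual Bandits.** Kassraie and Krause (2022) prove sublinear regret for a variant of NeuralUCB with rewards in the RKHS. Whitehouse et al. (2023) obtain sublinear regret for kernel UCB itself by tuning the regularization. Bogunovic and Krause (2021) enlarge the bonus to absorb a uniform approximation error. Theorem 4.5 combines the last two ideas with an approximation bound for kinks. Its role here is to show that Theorem 4.3 is sharp. Proposition 4.10 uses the known reduction from bandits to online regression (Foster and Rakhlin, 2020; Deb et al., 2024).

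Optimistic algorithms are known to fail on suitably misspecified linear instances (Ghosh et al., 2017; Lattimore et al., 2020). The pattern of stages 1 and 2, which misleads the estimator and then offers an underestimated arm, appears in the latter work. There the misspecification is chosen for the purpose, and a larger bonus is the remedy. Maran and Szepesvári (2026) observe that vanishing approximation error need not give vanishing regret per round, and derive sharper guarantees for misspecified kernel bandits. Wang and Zhang (2023) give lower bounds for GP-UCB when optimism is polynomially large. In our result, the reward is any fixed nonaffine ReLU network, the kernel is universal when $L\ge3$, and one context sequence defeats small and large bonuses together.

**Neural Networks.** We rely on the convergence of wide networks to the NTK (Jacot et al., 2018; Allen-Zhu et al., 2019; Arora et al., 2019) and on its spectrum (Bietti and Mairal, 2019; Bietti and Bach, 2021). Single neurons are known to be hard for random features (Yehudai and Shamir, 2019) and for bandits with large action sets (Dong et al., 2021). Those results concern exponential dependence on the dimension. Ours holds with two arms and fixed dimension, for every large horizon. Pointwise consistency of kernel prediction outside the RKHS is studied by Vazquez and Bect (2009).

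## 7. Conclusion

Boundedness of the reward is not enough for NeuralUCB, and neither is representability by a small ReLU network. Observations near a kink create errors that only a polynomially large bonus can cover, and such a bonus explores too much. In odd dimension these effects balance at the exponent $(d-1)^2/(2d)$.

The exact exponent in even dimension and the behavior at the critical exponent remain open. Our construction also uses ordered contexts and the kernel regime. It would be interesting to know whether the failure persists for i.i.d. contexts, or for networks narrow enough to learn features.

## A. Facts about the Kernel and Ridge Regression

### A.1 The kernel

The function $\kappa$ is a power series with nonnegative coefficients, and $\kappa(1)=L$. Inserting $\kappa_0(\cos t)=1-t/\pi$ and $\kappa_1(\cos t)=1-t^2/2+O(t^3)$ into Definition 4.1 gives
$$k(x,y)=L-c_L\|x-y\|_2+O(\|x-y\|_2^2),\qquad c_L=\frac{L(L-1)}{2\pi}. \tag{4}$$
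In particular, $\|k_x-k_y\|^2\le C\|x-y\|_2$.

Let $\mathcal K$ be the integral operator of $k$, with eigenvalue $\hat\kappa_n$ on spherical harmonics of degree $n$. For $L\ge3$, we have $\hat\kappa_n\asymp(1+n)^{-d}$ (Bietti and Bach, 2021, Corollary 3). For $L=2$, this holds for even $n$ and for $n=1$, and the other eigenvalues vanish (Bietti and Mairal, 2019, Proposition 5). These references give the asymptotics. Positivity at each of the stated degrees follows because the coefficient of $u^n$ in $\kappa$ is positive.

Thus $\|F\|_{W^{d/2}}\le C\|F\|$. The reverse inequality holds for even $F$, and for all $F$ when $L\ge3$. Also, $\mathcal K$ maps $L^2$ boundedly into both $W^d$ and $\mathcal H$, and $\langle F,\mathcal K\phi\rangle=\int F\phi$.

A function supported in $V$ will be regarded as an element of $\mathcal H$ through its even extension. This does not change its values on $V$. For every $L\ge2$, we then have two tools.

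- For a fixed smooth $\chi$ supported in $V$, $\|\chi F\|\le C\|F\|$.
- A rescaled smooth bump of height one and radius $\tau$, supported in $V$, has squared norm at most $C\tau^{(d-1)-d}=C/\tau$.

### A.2 Ridge regression

For a multiset $X$, define
$$B_X=\sum_{x\in X}k_x\otimes k_x,\qquad P_X=B_X(B_X+\lambda)^{-1},\qquad \hat h_X=(B_X+\lambda)^{-1}\sum_{x\in X}h(x)k_x.$$
Put $k_X(x,y)=\langle k_x,(I-P_X)k_y\rangle$ and $s_X(x)^2=k_X(x,x)$. We have $0\preceq P_X\preceq I$. If $F\in\mathcal H$ equals $h$ on $X$, then $\hat h_X=P_XF$. Direct optimization gives
$$\langle P_XF,F\rangle=\min_{G\in\mathcal H}\Big\{\|G\|^2+\lambda^{-1}\sum_{x\in X}(G-F)(x)^2\Big\}\le\|F\|^2, \tag{5}$$
with minimizer $P_XF$, and
$$s_X(y)^2=\sup_{F\ne0}\frac{F(y)^2}{\|F\|^2+\lambda^{-1}\sum_{x\in X}F(x)^2}. \tag{6}$$

With $\zeta_x=(h-\hat h_X)(x)/\lambda$, the normal equations give, for any submultiset $X_0$,
$$\hat h_X=\sum_{x\in X}\zeta_xk_x=\hat h_{X_0}+\sum_{x\in X\setminus X_0}\zeta_x\,k_{X_0}(\cdot,x). \tag{7}$$
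In particular, adding $n$ copies of $y$ to $X$ changes the fit by
$$k_X(\cdot,y)\,\frac{(h-\hat h_X)(y)}{s_X(y)^2+\lambda/n}. \tag{8}$$

For $X=(x_1,\dots,x_t)$, set $s_t=s_X$ and $\mu_t(y)=\sum_{i\le t}\omega_i(y)r_i$, where $\omega_i(y)=\langle k_y,(B_X+\lambda)^{-1}k_{x_i}\rangle$. Then
$$\sum_i\omega_i(y)^2\le s_t(y)^2/\lambda,\qquad|\omega_i(y)|\le L/\lambda. \tag{9}$$

Finally, let $\iota_t=(r_t-\mu_{t-1}(x_t))/\sqrt{\lambda+s_{t-1}(x_t)^2}$. The one-step update, which is (8) with the observed reward, gives $|\mu_t(y)-\mu_{t-1}(y)|\le\sqrt L|\iota_t|$. Zhdanov and Kalnishkan (2013) prove that
$$\sum_{t\le T}\iota_t^2=\min_{F\in\mathcal H}\Big\{\|F\|^2+\lambda^{-1}\sum_{t\le T}(r_t-F(x_t))^2\Big\}. \tag{10}$$

## B. Proofs of Additional Results in Section 4

### B.1 Proof of Theorem 4.5

If $h$ is $\alpha$-regular and $L\ge3$, then
$$\|h_j\|\le C\|h_j\|_{L^2}^{1/2}\|h_j\|_{W^d}^{1/2}\le C2^{j((d-1)/2-\alpha)}.$$
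Summing over $2^j\le1/\delta$ produces $F\in\mathcal H$ with
$$\|h-F\|_\infty\le C\delta^\alpha,\qquad\|F\|\le C\delta^{\alpha-(d-1)/2}.$$
If $h\in\mathcal H$, take $F=h$.

Let $d_n\le C(1+n)^{d-2}$ be the dimension of the harmonics of degree $n$. The corresponding diagonal block of $B_X$ has trace $|X|d_n\hat\kappa_n$. For $|X|\le T$, Hadamard's inequality and concavity give
$$\log\det(I+B_X/\lambda)\le\sum_nd_n\log(1+T\hat\kappa_n/\lambda)\le C(T/\lambda)^{\frac{d-1}d}=C\delta^{-2\alpha_d}=:\Gamma.$$

The self-normalized inequality in Hilbert space (Whitehouse et al., 2023, Theorem 1) implies that, with probability at least $1-1/T$, for all $t$ and $y$,
$$\Big|\sum_{i\le t}\omega_i(y)\xi_i\Big|\le\nu s_t(y)\sqrt{(\Gamma+2\log T)/\lambda}.$$
Also $|((I-P_X)F)(y)|\le s_X(y)\|F\|$. Bounding the contribution of $h-F$ by (9), we obtain
$$|\mu_t(y)-h(y)|\le C\delta^\alpha+\frac{s_t(y)}{\sqrt\lambda}\Big(C\sqrt T\delta^\alpha+\nu\sqrt{\Gamma+2\log T}\Big).$$
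Since $\sqrt T\delta^\alpha=\delta^{-\alpha_d}$, the bracket is at most $\gamma_t$.

By optimism, (3) and Lemma 5.1, round $t$ costs at most $C\delta^\alpha+2\gamma_{t-1}s_{t-1}(x_t)/\sqrt\lambda+1/T$. Our parameters satisfy $\lambda\ge1$, so
$$\sum_t s_{t-1}(x_t)^2/\lambda\le C\sum_t\log\big(1+s_{t-1}(x_t)^2/\lambda\big)\le C\Gamma.$$
Cauchy–Schwarz now gives $R_T\le C\sqrt T\delta^{-2\alpha_d}$. ∎

### B.2 Proofs of Corollaries 4.6 and 4.7

Since $d\ge3$, a slab of width $\tau$ meets $\mathbb S$ in measure $O(\tau)$. A dyadic partition of unity in $w^\top x-b$ therefore shows that $\sigma(w^\top x-b)^\alpha$ is $\alpha$-regular.

Zero noise is $\nu$-sub-Gaussian, so Theorem 4.3 with $\nu=0$ rules out learning for every choice of $\lambda(T)$. Taking $q=(d-1)/2$, and using Theorem 4.5 for the converse, proves Corollary 4.7.

A ReLU network is Lipschitz on $\mathbb R^d$ and affine on each cell of a finite hyperplane arrangement. Convolve it with a compactly supported even mollifier at the scales $2^{-j}$. Consecutive convolutions differ only within $O(2^{-j})$ of the hyperplanes, and the $i$-th derivatives of their difference are $O(2^{j(i-1)})$. Hence the network is $1$-regular. Since $\alpha_3=2/3$, this proves the claim for $d=3$.

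Now let $d\ge5$. Affine functions belong to $\mathcal H$ and are learned by Theorem 4.5. For a nonaffine $h$, remove from $\mathbb S$ all pairwise intersections of the hyperplanes and all points of tangency. These are finitely many submanifolds of codimension at least two, so the remainder is connected.

The affine formula for $h$ must therefore change at some point lying on exactly one hyperplane $w^\top x=b$, with $|b|<1$. By continuity, the two formulas differ by a nonzero multiple of $w^\top x-b$. This is a kink of order one, and Theorem 4.3 applies with $q=2$. ∎

### B.3 Proof of Proposition 4.10

Multiply (10) by $\lambda+L$, take expectations, and subtract $\mathbb E\sum_t\xi_t^2$. For any policy and any $F\in\mathcal H$,
$$\mathbb E\sum_t(\mu_{t-1}-h)(x_t)^2\le(\lambda+L)\|F\|^2+(1+L/\lambda)T\|F-h\|_\infty^2+L\nu^2T/\lambda.$$
The space $\mathcal H$ contains all polynomials. With $\lambda=\sqrt T$, the right side can therefore be made at most $Te_T$, for a positive sequence $e_T\to0$ that does not depend on the contexts.

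Each arm is played with probability at least $\epsilon/K$. A greedy round costs at most $2\max_a|(\mu_{t-1}-h)(x_{t,a})|$, up to the error in Lemma 5.1. Hence
$$\mathbb ER_T\le\epsilon T+2T\sqrt{Ke_T/\epsilon}+C.$$
Take $\epsilon=\min\{1,e_T^{1/3}\}$. ∎

## C. Proofs of Lemmas in Section 5

### C.1 Proof of Lemma 5.1

Write $\vartheta=\sqrt m(\theta-\theta_0)$ and $\Phi(x;\vartheta)=g(x;\theta)/\sqrt m$. We use two standard limits. For fixed $x,y$ and $R$, in probability as $m\to\infty$,
$$\Phi(x;0)^\top\Phi(y;0)\to k(x,y),\qquad\sup_{\|\vartheta\|_2\le R}\|\Phi(x;\vartheta)-\Phi(x;0)\|_2\to0.$$
The first is the layerwise NTK limit (Arora et al., 2019, Theorem 3.1), applied to the two identical halves with the variances of Section 3. The second is Theorem 5 of Allen-Zhu et al. (2019), in the form of Lemmas B.5 and B.6 of Zhou et al. (2020). Since $f(x;\theta_0)=0$, they imply $f(x;\theta)=\Phi(x;0)^\top\vartheta+o(1)$ uniformly on the ball.

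Take $R=2Y/\sqrt\lambda+1$. A gradient step is
$$\vartheta\leftarrow\vartheta-\eta_0\Big[\sum_i(f(x_i;\theta)-r_i)\Phi(x_i;\vartheta)+\lambda\vartheta\Big].$$
On the ball, it differs by $\eta_0\,o(1)$ from the step for ridge regression with features $\Phi(\cdot\,;0)$, uniformly over the histories considered. The latter step contracts by a factor $1-\eta_0\lambda$ toward its solution $\vartheta^*$, and $\|\vartheta^*\|_2\le Y/\sqrt\lambda$. By induction, the iterates stay in the ball and
$$\|\vartheta^{(J)}-\vartheta^*\|_2\le(1-\eta_0\lambda)^JY/\sqrt\lambda+o(1)/\lambda.$$

Both $\Phi(x;0)^\top\vartheta^*$ and, by the Woodbury identity, $\lambda g^\top Z_t^{-1}g/m$ are continuous functions of finitely many feature inner products. These inner products converge to the values of $k$, which gives $\mu_t(x)$ and $s_t(x)^2$. ∎

### C.2 Proof of Lemma 5.2

Put $\delta=\rho^{1/(2q)}$, so that $A=\delta^{\alpha-q}$. For $0\le j\le q$, define
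$$u_j=b+(j-q+1)\delta,\qquad D_jG=\delta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji G(u_i).$$
The kink term $\sigma(u-b)^\alpha$ vanishes at $u_0,\dots,u_{q-1}$ and equals $\delta^\alpha$ at $u_q$.

**Step 1: a function that imitates the kink.** Call a function *zonal* if it depends only on $u=w^\top x$, and identify it with its profile in $u$. Let $u^-=w^\top x^-$.

For zonal $\phi\in L^2$, the profile of $p=\mathcal K\phi$ belongs to $W^d_{\rm loc}(-1,1)\subset C^q$. Hence the linear map
$$\phi\mapsto\big(p(b),p'(b),\dots,p^{(q)}(b),p(u^-)\big)\in\mathbb R^{q+2}$$
is continuous. It is also onto. Indeed, the range of $\mathcal K$ contains all polynomials in $u$ of degree at most $q$. It also contains the even polynomial $(u^2-b^2)^{q+1}$, which vanishes to order greater than $q$ at $b$ and is nonzero at $u^-$. This is the only place where we need $q\le2$ when $L=2$.

Zonal functions vanishing near the heights $\pm b,\pm u^-$ form a dense subspace, so the map remains onto when restricted to them. Fix such functions $\phi_0,\dots,\phi_{q+1}$ that map to the standard basis. Replacing the derivatives by $D_0,\dots,D_q$ changes the resulting identity matrix by $o(1)$ as $\delta\to0$. Thus some combination $\phi$ of the $\phi_i$, with bounded coefficients, gives $p=\mathcal K\phi$ satisfying
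$$p(u_0)=\dots=p(u_{q-1})=p(u^-)=0,\qquad p(u_q)=\delta^q,\qquad\|\phi\|_{L^2}+\|p\|\le C. \tag{11}$$

**Step 2: the design.** Fix a small constant $\varepsilon$ such that the closed caps of radius $2\varepsilon$ about $\pm x^0,\pm x^-$ are disjoint and miss both $V_+$ and the supports of the $\phi_i$. Require also that the caps about $x^0$ and $x^-$ lie in $V$, and that the cap about $x^0$ misses $V_-$. Let $\mathbb S'$ be the sphere with the interiors of these four caps removed. It is compact, and it is connected because $d\ge3$.

Let $\chi_0$ and $\chi_-$ be smooth cutoffs, supported within $\varepsilon$ of $x^0$ and $x^-$ respectively, and equal to one within $\varepsilon/2$. Put $\chi=\chi_0+\chi_-$.

For a unit vector $v\perp w$, write $x(u,v)=uw+\sqrt{1-u^2}\,v$. Fix a smooth probability density for $v$, concentrated so that all points $x(u_j,v)$ lie within $\varepsilon/2$ of $x^0$ for small $\delta$. Define the functional $E_vF=D_q[F(x(\cdot,v))]$ on $\mathcal H$. Its coefficients sum to zero, so (4) gives
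$$\|E_v\|^2\le C\delta^{1-2q}=C\rho^{-\frac{2q-1}{2q}}\le C\rho^{-\frac{d-1}d}\le CT.$$

The average of $E_v$ is much smaller. Multiply $u\mapsto\mathbb E_vF(x(u,v))$ by a fixed cutoff that equals one near $b$, and call the result $G$. The map $F\mapsto G$ is bounded from $W^s(\mathbb S)$ to $W^s(\mathbb R)$ for integer $s\ge0$, and hence for $s=d/2$ by interpolation. Since $|D_qe^{i\omega u}|\le\min\{|\omega|,2/\delta\}^q$, Fourier inversion and Cauchy–Schwarz give
$$|D_qG|^2\le C\|F\|^2\int_{\mathbb R}\frac{\min\{|\omega|,2/\delta\}^{2q}}{(1+\omega^2)^{d/2}}\,d\omega\le C\|F\|^2\log(1/\rho).$$
The last inequality uses $2q\le d-1$.

For independent draws $v_1,\dots,v_N$, the functional $E=N^{-1}\sum_iE_{v_i}$ thus satisfies $\mathbb E\|E\|^2\le C\log(1/\rho)+CT/N$. Fix a realization with
$$\|E\|^2\le C\log(1/\rho). \tag{12}$$
Let $X_0$ consist of the $(q+1)N$ points $x(u_j,v_i)$ and $N$ copies of $x^-$. Write $P=P_{X_0}$ and $\Psi=\hat h_{X_0}$.

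Fix a smooth $F_0$, supported in $V$, that equals $\bar h$ on the support of $\chi_0$ and equals $h$ near $V_+\cup V_-$. By (11), $h=F_0+c_0Ap$ on $X_0$, so
$$\Psi=PF_0+c_0A\,Pp. \tag{13}$$
Moreover, $F^*=F_0+c_0A\chi_0p$ has norm at most $CA$. It equals $h$ on $X_0$ and on a fixed neighborhood of $V_+\cup V_-$.

**Step 3: the fit is large away from the data.** For any $G\in\mathcal H$, (11) gives
$$1=Ep=EG+E(p-G)\le\|E\|\,\|G\|+C\delta^{-q}N^{-1/2}\Big(\sum_{x\in X_0}(p-G)(x)^2\Big)^{1/2}.$$
We have $\lambda\delta^{-2q}/N\le C$. Cauchy–Schwarz, (5) and (12) therefore imply
$$\frac c{\log(1/\rho)}\le\langle Pp,p\rangle=\int(Pp)\,\phi\le C\max_{\mathbb S'}|Pp|. \tag{14}$$

**Step 4: the fit is large on $V_+$.** If $x\in\mathbb S'$ and $y\in\operatorname{supp}\chi$, then $|x^\top y|\le\cos\varepsilon$. Since $\kappa$ is holomorphic in the unit disc, the functions $y\mapsto\chi(y)\kappa(z^\top y)$ have uniformly bounded derivatives of each order for $z$ in a fixed neighborhood $\mathcal O\subset\mathbb C^d$ of $\mathbb S'$.

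For $F=\sum_{y\in X_0}b_yk_y$, pairing real and imaginary parts separately gives
$$\sum_{y\in X_0}b_y\kappa(z^\top y)=\big\langle F,\chi\,\kappa(z^\top\cdot)\big\rangle.$$
We conclude that
$$\text{every }F\in\operatorname{span}\{k_y:y\in X_0\}\text{ extends holomorphically to }\mathcal O,\text{ with }|F|\le C\|F\|. \tag{15}$$

We now use the two-constants theorem (Ransford, 1995, Section 4.3). Suppose that a holomorphic function is bounded by $C$ on a disc, and by $\omega\le C$ on a fixed real interval about its center. Then it is bounded by $C^{1-c}\omega^c$ on the concentric disc of half the radius.

Apply this to $t\mapsto(Pp)(x\cos t+v\sin t)$, for $x\in\mathbb S'$ and every unit tangent $v$ at $x$. It transfers a bound on a small cap about $x$ to a cap whose radius is independent of $x$. Starting from the center of $V_+$, finitely many such steps cover the compact connected set $\mathbb S'$. Hence
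$$\max_{\mathbb S'}|Pp|\le C\Big(\max_{V_+}|Pp|\Big)^c.$$

Combine this with (13), (14) and $\|PF_0\|_\infty\le C$. Since $A$ is a negative power of $\rho$, there is $x^+\in V_+$ with
$$|\Psi(x^+)|\ge A/\Pi,\qquad\Pi=\log^{C}(1/\rho),$$
for a sufficiently large constant $C$. Set $\Lambda=A/\Pi^5$. If $\Psi(x^+)<0$, the lemma holds with $X=X_0$.

**Step 5: reversing the sign.** Suppose that $\Psi(x^+)\ge A/\Pi$. We add observations at the vertices of a small triangle about $x^+$, and show that the fit overshoots at its center.

Let $\tau=\Pi^{-3}$. Choose unit tangents $e_1,e_2,e_3$ at $x^+$ that sum to zero, and put $z_i=x^+\cos\tau+e_i\sin\tau$. Form $X$ by adding $N$ copies of each $z_i$ to $X_0$. Claims 2 and 3 hold for small $\rho$. By (5),
$$\|\hat h_X\|\le CA,\qquad|\hat h_X(z_i)|\le1+CA\sqrt{\lambda/N}\le C. \tag{16}$$

By (7), $\hat h_X=F+\sum_{i=1}^3\zeta_ik_{z_i}$, where $F$ lies in the span in (15) and $\zeta_i$ is the total weight of the copies of $z_i$. Pairing $\hat h_X$ with a bump of radius $\tau$ at $z_i$ gives $|\zeta_i|\le CA/\sqrt\tau$. Also, $\langle F,G\rangle=\langle\hat h_X,\chi G\rangle$ for all $G\in\mathcal H$, so $\|F\|\le CA$.

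By (4), (15) and Cauchy's estimates,
$$k_{X_0}(z_1,z_i)=s_{X_0}(z_1)^2+O(\tau),\qquad\Psi(z_1)=\Psi(x^+)+O(A\tau).$$
Put $\zeta=\zeta_1+\zeta_2+\zeta_3$, and evaluate the second expression in (7) at $z_1$:
$$\hat h_X(z_1)=\Psi(x^+)+\zeta\,s_{X_0}(z_1)^2+O(A\sqrt\tau).$$
The left side is bounded, $A\sqrt\tau=o(A/\Pi)$, and $s_{X_0}^2\le L$. Therefore $\zeta\le-A/(2L\Pi)$.

Finally, let $QG=G(x^+)-\frac13\sum_iG(z_i)$. Taylor's theorem and (15) give $|QF|\le CA\tau^2$. By symmetry, $Qk_{z_i}$ does not depend on $i$. The sides of the triangle have length $\sqrt3\sin\tau$, so (4) gives
$$Qk_{z_i}=c_L\Big(\frac2{\sqrt3}-1\Big)\tau+O(\tau^2)\ge c\tau.$$
Together with (16), this yields
$$\hat h_X(x^+)\le Q\hat h_X+C\le-cA\Pi^{-4}+CA\Pi^{-6}+C\le-4\Lambda.\qquad∎$$

### C.3 Proof of Lemma 5.3

Let $e=(h-\hat h_X)(x^-)$. Pair (7) with a bump of constant radius at $x^-$. Claims 2 and 3 of Lemma 5.2 give $N|e|/\lambda\le CA$, and in particular $|e|\le C$.

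By (8), adding $1\le n\le N$ further copies of $x^-$ changes the fit at any point by at most
$$\frac{\sqrt L\,s_X(x^-)\,|e|}{s_X(x^-)^2+\lambda/n}\le\sqrt{Ln/\lambda}\,|e|\le CA\sqrt{\lambda/N}\le C.$$
Along the path that always plays $x^-$, the noise-free fit at $x^-$ thus exceeds that at $x^+$ by at least $4\Lambda-C$. This suffices when $\nu=0$.

Otherwise $\lambda\ge1$ and $\rho=\lambda/T$. The coefficients $\omega_i(x^\pm)$ along this path are deterministic. By (9) and a union bound, with probability at least $1-1/T$, all $2N$ sums $\sum_i\omega_i(x^\pm)\xi_i$ have absolute value at most $C\sqrt{\log T/\lambda}$. Since $\log T=\log\lambda+\log(1/\rho)$, this is at most $C\sqrt{\log(1/\rho)}=o(\Lambda)$. ∎

### C.4 Proof of Lemma 5.4

Before the $i$-th free round, $y_i$ has been played at most $2\lfloor(i-1)/M\rfloor$ times. If $\rho=\lambda/T$, this is at most $T\ell^{d-1}=\lambda/\ell$. Otherwise $M\ge T$, and the number is zero.

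Insert into (6) a bump of radius $c\ell$ at $y_i$, which vanishes at all other played points. This gives $s_{t-1}(y_i)^2\ge c\ell$. Stage 3 and (6) give $s_{t-1}(x^+)^2\le\lambda/N\le C\ell^d$. The first claim follows.

For the second, put $\Xi_t=\xi_t^2+(\lambda+L)\iota_t^2$. Every played point satisfies $F^*=h$, and $(\lambda+L)/T\le\ell^d+L\ell^{d-1}\le C\ell^2$. By (10),
$$\sum_t\Xi_t\le8\nu^2T+(\lambda+L)\big(CA^2+8\nu^2T/\lambda\big)\le CT(1+A\ell)^2.$$
Hence at least $N/2$ free rounds $t$ have $\Xi_t+\Xi_{t+1}\le C(1+A\ell)^2$.

Suppose that $x^+$ is played in such a round. Since $y_i$ is played next,
$$|(\mu_{t-1}-h)(x^+)|\le|\xi_t|+\sqrt{\lambda+L}\,|\iota_t|,$$
$$|(\mu_{t-1}-h)(y_i)|\le|\xi_{t+1}|+\sqrt{\lambda+L}\,|\iota_{t+1}|+\sqrt L\,|\iota_t|.$$
Both right sides are at most $C(1+A\ell)$. Since $0\le h\le1$, the claim follows. ∎

### C.5 Proof of Lemma 5.5

Choose $y^+\in V$, off the hyperplane, where the spherical gradient of $h$ is nonzero. Then $h(y^+)>0$. The tangent space has dimension at least two, so there is a unit-speed geodesic $y(t)$ from $y^+$ with
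$$-c_Lh(y^+)/L<\tfrac{d}{dt}h(y(t))\big|_{t=0}<0.$$
By (4), the ratio $h(y(t))/k(y^+,y(t))$ has positive right derivative at zero. Fix a nearby point $y=y(t_1)\in V$, with $t_1>0$, where it exceeds $h(y^+)/L$.

Next fix $y^-=y(t_0)$, with $0<t_0<t_1$ sufficiently small, and put $G_\pm=k_{y^+}\pm k_{y^-}$. By continuity and the strict monotonicity of $\kappa$ on $[0,1]$,
$$h(y^-)<h(y^+),\qquad G_-(y^+)>0>G_-(y),\qquad 0<\frac{G_+(y)}{G_+(y^+)}<\frac{h(y)}{h(y^+)}.$$
Choose a probability measure $\varpi$ on $\{y^+,y\}$ such that
$$\frac{\varpi(y^+)\,G_-(y^+)}{\varpi(y)\,|G_-(y)|}$$
lies strictly between the last two ratios. Then
$$\int hG_-\,d\varpi<0<\int G_+G_-\,d\varpi. \tag{17}$$

For a small constant $\epsilon$, let $n=\lfloor\epsilon T\rfloor$. Force $y^+$ and $y$ for $n$ rounds in total, in the proportions $\varpi$ up to rounding. Then offer $\{y^+,y^-\}$ for $\lfloor\epsilon n\rfloor$ rounds.

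For any history $X$ during the offers, $\|\lambda(B_X+\lambda)^{-1}-I\|\le2nL/\lambda\le C\epsilon$. Consequently,
$$\frac\lambda n\big(\hat h_X(y^+)-\hat h_X(y^-)\big)=\int hG_-\,d\varpi+O(\epsilon+1/n),$$
$$\frac\lambda n\big(s_X(y^+)^2-s_X(y^-)^2\big)=-\int G_+G_-\,d\varpi+O(\epsilon+1/n).$$
By (17), both expressions are at most $-c$ when $\epsilon$ is small and $T$ is large.

Along the path that always chooses $y^-$, the coefficients in (9) are deterministic and at most $L/\lambda$ in absolute value. With probability at least $1-1/T$, the noise therefore changes each mean by at most $C\sqrt{n\log T}/\lambda=o(n/\lambda)$. Since $s_X\le\sqrt L$ and $n\ge cT$, both stated margins follow. ∎
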